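# Depth Separation at Every Depth for Smooth Multilayer Perceptrons and Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth is widely believed to make neural networks more efficient, but superpolynomial separations between constant depths are known essentially only for one versus two hidden layers. We prove such a separation between $L$ and $L+1$ hidden layers, for every $L$, for networks that compute smooth functions. The lower bounds hold on average over Gaussian inputs and allow an arbitrary smooth function on every edge. They therefore cover Kolmogorov–Arnold networks (KANs) as well as multilayer perceptrons (MLPs). We give an explicit function of $d$ variables that is computed by $L+1$ hidden layers with $d^{1+o(1)}$ units. It has vanishing correlation with every network of $L$ hidden layers whose size and order-$k$ Sobolev norm are polynomial in $d$, where $k\le\log d$. The weights are unrestricted. We then apply the method to a standard tree-shaped MLP with any non-affine Lipschitz activation and unit spectral norms. This network cannot be approximated to a fixed constant accuracy with one layer fewer, *at any width*, if the approximating network has twice differentiable activations and layer norms below a small power of $d$. The proofs turn a rank method from algebraic complexity into a correlation bound.

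## 1 Introduction

MLPs and KANs [18] build multivariate functions by alternating sums with univariate nonlinearities. Their success is often attributed to a match between this layered form and the compositional structure of the target [22]. That explanation predicts that a target with $L+1$ levels of composition should be expensive for a network with only $L$ levels.

For $L=1$ the prediction is a theorem [8, 9, 24]. For larger constant depths it is a long-standing open question. Vardi and Shamir [28] showed that for unrestricted ReLU networks, a separation beyond depth four would resolve open problems about threshold circuits.

The same question arises for smooth networks. Liu et al. [18] asked whether greater depth permits smooth representations that are unavailable at smaller depth, and whether the resulting "Kolmogorov–Arnold depth" distinguishes function classes. For learning, an answer should tolerate approximation error, hold under a natural input distribution, and describe the dependence on the dimension.

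Such an answer faces two difficulties. Arguments for one hidden layer rely on the Fourier or harmonic structure of ridge functions, which a second layer destroys. Algebraic lower bounds do reach every constant depth [16], but they concern exact computation, and reductions that identify variables need not preserve approximation error. We address both by studying one high-order derivative tensor of the network through a reduction that preserves its Euclidean norm. This gives the following results.

- *A correlation bound at every depth.* We bound the correlation between a sum–product polynomial with $L+1$ levels and any smooth network with $L$ hidden layers. The bound depends on the network only through its number of units and its Sobolev norm (Theorem 4.3).
- *A superpolynomial size hierarchy.* Removing one layer increases the required size from $d^{1+o(1)}$ to $d^{(\log d)^{\Omega(1)}}$ (Theorem 4.4). For approximation in Sobolev norm, differentiability is the only assumption on the network.
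- *Bounds at unlimited width.* Under spectral normalization the dependence on width disappears (Theorem 4.6).
- *A natural hard target.* The bounds apply at constant accuracy to an ordinary tree-shaped MLP with an $O(1)$ Lipschitz constant (Theorem 4.7). At inverse-polynomial accuracy they allow arbitrary polynomially bounded weights (Corollary 4.8).

**Organization:** Section 2 defines the networks. Section 3 describes the results informally, and Section 4 states them precisely. Sections 5–7 discuss implications, related work and limitations. All proofs are in the appendix.

## 2 Smooth Networks: A Primer

### 2.1 KANs and MLPs

A KAN with $L\ge1$ hidden layers has widths $m_0=d,\ m_1,\dots,m_L,\ m_{L+1}=1$. It sets $h_0(x)=x$ and
$$h_{l+1,j}(x)=\sum_{i=1}^{m_l}\phi_{l,j,i}\big(h_{l,i}(x)\big),\qquad l=0,\dots,L,\tag{1}$$
with univariate *edge functions* $\phi_{l,j,i}$. Its output is $f=h_{L+1,1}$. Its *size* is the number of hidden units, $m=m_1+\dots+m_L$.

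An MLP with $L$ hidden layers is the case where the $\phi_{0,j,i}$ are affine and $\phi_{l,j,i}=(W_l)_{ji}\,\sigma+\text{const}$ for $l\ge1$. Every lower bound for KANs thus applies to MLPs.

### 2.2 Tree Networks

Fix a Lipschitz activation $\sigma$ and a fan-in $N$. Define
$$F_0(x)=\frac1{\sqrt N}\sum_{i=1}^N x_i,\qquad F_l(x^1,\dots,x^N)=\frac1{\sqrt N}\sum_{a=1}^N\Big(\sigma\big(F_{l-1}(x^a)\big)-\mathbb E\,\sigma(F_{l-1})\Big),\tag{2}$$
where $x^1,\dots,x^N$ are disjoint groups of inputs and the expectation is over standard Gaussian inputs.

The *tree network* $F=F_{L+1}$ is an MLP with $L+1$ hidden layers, $d=N^{L+2}$ inputs and at most $d$ hidden units. Its weight matrices have orthonormal rows, so its Lipschitz constant is at most $\mathrm{Lip}(\sigma)^{L+1}$. We ask whether such a network can be compressed by one layer.

## 3 Overview of Our Results

Throughout, $x\sim\mathcal N(0,I_d)$, the depth $L$ is fixed, and $d$ grows.

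### 3.1 Size Bound

**Theorem 3.1 (Informal version of Theorem 4.4).** *There is an explicit function $T$ with $\mathbb ET^2=1$, computed by $L+1$ hidden layers of total size $d^{1+o(1)}$, such that every smooth KAN $f$ with $L$ hidden layers and size $m$ satisfies*
$$\big(\mathbb E[fT]\big)^2\le m\,\|f\|_{H^k}^2\;d^{-(\log d)^{\Omega(1)}}.$$
*Here $\|\cdot\|_{H^k}$ is the Gaussian Sobolev norm of an order $k\le\log d$.*

A shallower network of polynomial size and Sobolev norm therefore does asymptotically no better than the zero predictor.

### 3.2 Norm Bound

**Theorem 3.2 (Informal version of Theorem 4.7(c)).** *For every non-affine Lipschitz $\sigma$ there are constants $\varepsilon,c>0$ such that no KAN with $L$ hidden layers, $C^2$ edge functions and layer norms at most $d^c$ approximates the tree network within $L^2$ error $\varepsilon$, whatever its width.*

### 3.3 Comparison to Prior Work

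**Constant depths.** The separations in [8, 9, 24] are exponential and allow non-smooth activations, but the shallower network has a single hidden layer. Our gap is smaller and requires smoothness. In return it holds for every pair of adjacent depths. To our knowledge, it is the first superpolynomial average-case separation with this property for fully connected networks with general smooth activations.

**Growing depth.** Telgarsky [27] separates depths that differ polynomially, using oscillating targets with exponentially large Lipschitz constants. Our depths differ by one, and the tree network is $O(1)$-Lipschitz.

**Unlimited width.** Parkinson et al. [20] separate one and two hidden layers for norm-controlled ReLU networks of unbounded width. We treat all depths, for smooth activations and spectral norms.

## 4 Preliminaries and Main Results

### 4.1 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $[n]=\{1,\dots,n\}$. For $f\in C^k(\mathbb R^d)$, let
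$$\|f\|_{L^2}^2=\mathbb E f(x)^2,\qquad \|f\|_{H^k}^2=\sum_{j=0}^k\mathbb E\|\nabla^jf(x)\|_F^2 .$$

For a KAN and $u\in\mathbb R^{m_l}$, let $\Phi_{l,p}(u)=\big(\phi^{(p)}_{l,j,i}(u_i)\big)_{j,i}$ be the matrix of $p$-th derivatives of layer $l$.

**Definition 4.1 (Normalized network).** Let $B\ge1$ and $A>0$. A KAN is *$(K,B,A)$-normalized* if its edge functions are $C^K$ and, for all $u$ and $1\le p\le K$,
$$\|\Phi_{l,p}(u)\|_2\le B\quad(0\le l<L),\qquad \|\Phi_{L,p}(u)\|_2\le A .$$

For an MLP and $l\ge1$ we have $\Phi_{l,p}(u)=W_l\,\mathrm{diag}(\sigma^{(p)}(u))$. For tanh, sigmoid, softplus, GELU or sine, the condition thus follows from bounds on the spectral norms $\|W_l\|_2$.

**Definition 4.2 (Sum–product polynomial).** Let $R\ge1$, $\nu\ge2$ and $r_1,\dots,r_{L+1}$ be integers. Put $k_0=1$ and $k_l=r_1\cdots r_l$, and assume
$$r_{l+1}\ge4Rk_l\qquad(0\le l\le L).\tag{3}$$
Set $k=k_{L+1}$ and $n=\nu^{2k}$. Define $T_0(z)=z$ and
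$$T_l(z)=\frac1{\sqrt n}\sum_{a=1}^n\prod_{b=1}^{r_l}T_{l-1}(z^{a,b}),\tag{4}$$
where the $z^{a,b}$ are disjoint groups of variables. Then $T_{L+1}$ has $kn^{L+1}$ variables $z_\iota$. A *sum–product polynomial* on $\mathbb R^d$ is a function $T(x)=T_{L+1}(z)$ with $z_\iota=\langle u_\iota,x\rangle$, where the $u_\iota$ are unit vectors with pairwise disjoint supports.

The $z_\iota$ are independent standard Gaussians. Hence $T$ has degree $k$, mean zero and $\|T\|_{L^2}=1$.

### 4.2 Lower Bounds on Size

**Theorem 4.3 (Size – General bound).** *Let $T$ be a sum–product polynomial. Every KAN $f$ with $L$ hidden layers, size $m$, $C^k$ edge functions and $\|f\|_{H^k}<\infty$ satisfies*
$$\big(\mathbb E[fT]\big)^2\le (k+1)^k\,m\,n^{-R/4}\,\|f\|_{H^k}^2 .$$

The number of variables is $kn^{L+1}$, whereas the saving is $n^{-R/4}$ with $R$ arbitrary. Letting $R$ grow gives the hierarchy.

**Theorem 4.4 (Depth hierarchy).** *Fix $L\ge1$ and let $\kappa=2^{-(L+1)}$. For infinitely many $d$ there is a sum–product polynomial $T$ on $\mathbb R^d$, of degree $k\le\log d$ and with $\|T\|_{H^k}^2\le d$, such that the following hold.*

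*(a) A KAN with $L+1$ hidden layers, size $d^{1+o(1)}$ and polynomial edge functions computes $T$ exactly.*

*(b) Every KAN $f$ with $L$ hidden layers, size $m$, $C^k$ edge functions and $\|f\|_{H^k}<\infty$ satisfies*
$$\big(\mathbb E[fT]\big)^2\le m\,\|f\|_{H^k}^2\,d^{-(\log d)^\kappa}.$$

*(c) If such a KAN has $\|f-T\|_{H^k}\le\frac12$, then $m\ge\frac1{16}\,d^{(\log d)^\kappa-1}$.*

*Discussion of Results.* The Sobolev norm in (b) concerns only the function computed by the network. Individual weights and edge functions may be arbitrarily large, and they may cancel one another. Since $\|f-T\|_{L^2}^2\ge1-2\,\mathbb E[fT]$, polynomial size and polynomial Sobolev norm force squared error $1-o(1)$. Part (c) assumes no norm bound, and it includes exact representation.

**Remark 4.5 (Key proof idea).** Gaussian integration by parts expresses $\mathbb E[fT]$ as the average inner product between a derivative tensor of $f$ and the coefficient tensor of $T$. Following Limaye, Srinivasan and Tavenas [16], we give the $k$ tensor modes signed weights so that small sets of modes cannot be balanced. With only $L$ layers, every term of the chain rule contains a product of unbalanced factors, and such a product has low rank in a suitable matrix flattening. To compare it with $T$, we apply a Fourier transform within each mode. This cuts the tensor of $T$ into slices that are multiples of unitary matrices. The transform preserves inner products, so low rank yields small correlation.

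### 4.3 Lower Bounds at Unlimited Width

**Theorem 4.6 (Norm – General bound).** *Let $T$ be a sum–product polynomial on $\mathbb R^d$. Every $(k,B,A)$-normalized KAN $f$ with $L$ hidden layers satisfies*
$$\big|\mathbb E[fT]\big|\le A\,d^{L/2}\,(kB)^{k(L+1)}\,n^{-R/8}.$$

*Discussion of Results.* No width appears in the bound. It is linear in $A$, so it also applies to a sum of normalized networks, with $A$ replaced by the sum of their output norms.

### 4.4 Lower Bounds for Tree Networks

Sum–product polynomials serve as witnesses for the tree network (2). For every $R$, one of them has constant correlation with it.

**Theorem 4.7 (Tree networks at constant accuracy).** *Let $L,C\ge1$ be integers and let $\sigma$ be Lipschitz and not affine. There are an integer $k$ and a constant $\varepsilon>0$, depending only on $L,C,\sigma$, such that the following holds for all sufficiently large $N$, with $d=N^{L+2}$. A KAN $f$ with $L$ hidden layers has*
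$$\|f-F\|_{L^2}\ge\varepsilon$$
*whenever it satisfies at least one of these conditions:*

*(a) its edge functions are $C^k$, its size is at most $d^C$, and $\|f\|_{H^k}\le d^C$;*

*(b) it is $(k,d^{1/k},d^C)$-normalized;*

*(c) it is $(2,d^c,d^c)$-normalized, where $c=(2k(L+1))^{-2}$.*

*Discussion of Results.* Suppose $\sigma$ has bounded derivatives of all positive orders. Then $F$ meets the size and norm requirements of all three conditions (Lemma C.1), and only its depth distinguishes it. Condition (c) needs just two derivatives, so it covers cubic splines.

The dependence of $\varepsilon$ on $C$ cannot be removed. By Lemma A.1(b), truncating the Hermite expansion of $F$ at degree $t=O(\varepsilon^{-2})$ gives error at most $\varepsilon$. The truncation has bounded Sobolev norms and is a sum of at most $d^t$ polynomial ridge functions. Thus the optimal size exponent in (a) is finite for each $\varepsilon$, and the theorem shows that it diverges as $\varepsilon\to0$.

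At higher accuracy, polynomial bounds on the weights suffice.

**Corollary 4.8 (Tree networks and polynomial weights).** *In Theorem 4.7, assume also that $\sigma$ has bounded derivatives of all positive orders. There is $C'=C'(L,C,\sigma)$ such that, for all sufficiently large $N$, every $(2k,d^C,d^C)$-normalized KAN $f$ with $L$ hidden layers and size at most $d^C$ has $\|f-F\|_{L^2}\ge d^{-C'}$.*

For example, a tanh tree network cannot be approximated within error $\eta$ by shallower tanh networks whose size and weights are $\mathrm{poly}(d,\log(1/\eta))$.

## 5 Practical Implications

The results are asymptotic statements about approximation, and we report no experiments.

**Width does not replace depth under norm control.** Spectral norms are a standard way to control generalization [1]. With bounded spectral norms and smooth activations, a model that is one layer too shallow for the tree network has an error floor. More units, data or training cannot remove it.

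**Learnable activations do not replace a hidden layer.** The target (2) uses one fixed activation. The lower bound holds even when the shallower model learns a separate function on every edge.

**Reducing depth can cost regularity.** If a polynomial-size student with $L$ hidden layers fits the teacher of Theorem 4.4 with any constant advantage over zero, its Sobolev norm is superpolynomial.

## 6 Related Work

**Expressivity of KANs.** Samadi et al. [25] discuss how smoothness limits exact representation by a fixed architecture. Ismailov [14] characterizes universality, and Wang et al. [30] give simulations between spline KANs and MLPs. These results do not separate adjacent depths in high dimension.

**Benefits of depth.** Rolnick and Tegmark [23] use Taylor coefficients to prove lower bounds for one hidden layer. Cohen et al. [6] use matrix ranks to separate convolutional arithmetic circuits with prescribed pooling structures. Counting linear pieces gives accuracy-dependent bounds for ReLU networks [26, 31]. Dandi et al. [7] study gradient-based learning of Gaussian tree targets similar to (2). Further barriers for unrestricted networks appear in [29].

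**Circuit complexity.** Our rank argument descends from the partial derivative method [19]. The unbalanced flattening and the induction over depth are due to Limaye et al. [16], who also proved a depth hierarchy for exact computation by algebraic circuits. Bhargav et al. [2] refined the choice of weights using number-theoretic constructions related to ours. The polynomial (4) is an analogue of the Sipser functions in the average-case hierarchy for Boolean circuits [12]. The Fourier step is the familiar conversion of a GHZ state into an entangled pair by local measurement, as used in [13]. What we add is the correlation bound for (4), its transfer to smooth networks, the width-free bounds and the application to tree networks.

## 7 Conclusion and Limitations

For smooth MLPs and KANs, each additional hidden layer can reduce the required size superpolynomially, even on average over Gaussian inputs. Under spectral normalization, no width compensates for a missing layer.

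The question for unrestricted networks remains open. Our bounds do not cover ReLU approximants, or constant $L^2$ accuracy under polynomial weight bounds alone. The barriers of [28, 29] concern those regimes. The exponents $\kappa$ and $c$ decay rapidly with $L$, and the norm separation in Theorem 4.7(c) is only polynomial. It would be interesting to improve these exponents and to treat dense random teachers.

# Appendix

## A Useful Lemmas

**Lemma A.1 (Gaussian calculus [4, 15, 21]).** *Let $f\in C^k(\mathbb R^d)$ with $\|f\|_{H^k}<\infty$.*

*(a) For orthonormal $u_1,\dots,u_k$,*
$$\mathbb E\Big[f(x)\prod_{\beta=1}^k\langle u_\beta,x\rangle\Big]=\mathbb E\big[\partial_{u_1}\cdots\partial_{u_k}f(x)\big].$$

*(b) Let $f_t$ be the degree-$t$ Hermite component of $f$. For $j\le k$,*
$$\mathbb E\|\nabla^jf\|_F^2=\sum_t t(t-1)\cdots(t-j+1)\,\|f_t\|_{L^2}^2 .$$
*In particular, $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$.*

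*(c) If $g$ is $C^1$ and Lipschitz and $q\ge2$, then $\mathbb E|g-\mathbb Eg|^q\le(2\sqrt q)^q\,\mathbb E\|\nabla g\|_2^q$.*

For a nonempty finite set $P$, let $\nabla^Pg$ be the derivative tensor of order $|P|$, with its modes labelled by $P$.

**Lemma A.2 (Faà di Bruno formula [11]).** *For a KAN with $C^{|P|}$ edge functions,*
$$\nabla^Ph_{l+1,j}=\sum_{\pi}\sum_{i=1}^{m_l}\phi^{(|\pi|)}_{l,j,i}(h_{l,i})\bigotimes_{Q\in\pi}\nabla^Qh_{l,i},\tag{5}$$
*where $\pi$ ranges over the partitions of $P$. There are at most $|P|^{|P|}$ of them.*

## B Proofs for the Size Bounds

Fix a sum–product polynomial $T$ and its parameters.

### B.1 Tensor Form of the Correlation

Consider the rooted tree of height $L+1$ in which each vertex of height $l\ge1$ has $r_l$ children. Number its leaves $1,\dots,k$ from left to right. We identify a vertex with the set of leaves below it, so a vertex of height $l$ is an interval of length $k_l$. Let $V$ be the set of internal vertices.

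A variable in (4) is specified by one pair $(a,b)$ at each level. The indices $b$ determine a leaf $\beta$, and the indices $a$ assign an element of $[n]$ to each ancestor of $\beta$. The variables with leaf $\beta$ form *block $\beta$*. Expanding (4) gives
$$T=n^{-|V|/2}\sum_{a\in[n]^V}\ \prod_{\beta=1}^k z_{\beta,(a_v)_{v\ni\beta}}.\tag{6}$$
Let $\mathbf T$ be the coefficient tensor of (6). It has one mode per block, and $\|\mathbf T\|_F=1$.

For nonempty $P\subseteq[k]$, let $\partial_Pg$ be the tensor with entries $\big(\prod_{\beta\in P}\partial_{u_{\iota_\beta}}\big)g$, where $\iota_\beta$ ranges over block $\beta$. It is obtained from $\nabla^Pg$ by applying a matrix with orthonormal rows to each mode. Hence $\|\partial_Pg\|_F\le\|\nabla^Pg\|_F$, and (5) holds with $\partial$ in place of $\nabla$. Lemma A.1(a) gives
$$\mathbb E[fT]=\mathbb E\big\langle\mathbf T,\partial_{[k]}f(x)\big\rangle.\tag{7}$$

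A unit of the first hidden layer is a sum of functions of single coordinates. Since the $u_\iota$ have disjoint supports,
$$\partial_Ph_{1,j}=0\qquad\text{whenever }|P|\ge2.\tag{8}$$

### B.2 Signed Weights

Let $\{\cdot\}$ denote the fractional part, and define
$$\alpha=\sum_{l=1}^{L+1}\frac1{k_l},\qquad w_\beta=\{\beta\alpha\}-\{(\beta-1)\alpha\},\qquad w(Q)=\sum_{\beta\in Q}w_\beta .$$
We have $0<\alpha<1$ and $k\alpha\in\mathbb Z$. Thus $w_\beta\in\{\alpha,\alpha-1\}$, each $kw_\beta$ is a nonzero integer, and $w([k])=0$.

**Lemma B.1.** *(a) For every $v\in V$, $\sum_{v'\text{ child of }v}\max\{w(v'),0\}\le2$.*

*(b) If $0\le l\le L$ and $Q\subseteq[k]$ has $|Q|\le Rk_l$, then $|w(Q)|\ge|Q|/k_{l+1}$.*

*Proof.* For $0\le l\le L$, put $\alpha_l=\sum_{j=l+1}^{L+1}1/k_j$. Then $\alpha-\alpha_l\in k_l^{-1}\mathbb Z$. Since every $r_j\ge4$, we also have $1/k_{l+1}\le\alpha_l\le2/k_{l+1}$.

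(a) Let $v'$ have height $l$. Its leaves form an interval, so the sum $w(v')$ telescopes and lies in $(-1,1)$. Moreover, $w(v')\equiv k_l\alpha\equiv k_l\alpha_l\pmod 1$, and $0<k_l\alpha_l\le2/r_{l+1}<1$. Therefore $w(v')\le2/r_{l+1}$. Summing over the $r_{l+1}$ children proves the claim.

(b) We have $w(Q)\in|Q|\alpha_l+k_l^{-1}\mathbb Z$. By (3),
$$0\le|Q|\alpha_l\le\frac{2Rk_l}{k_{l+1}}\le\frac1{2k_l}.$$
No element of this coset is closer to zero than $|Q|\alpha_l$. Hence $|w(Q)|\ge|Q|\alpha_l\ge|Q|/k_{l+1}$. ∎

Call a family $\pi$ of disjoint nonempty subsets of $[k]$ *unbalanced* if $\sum_{Q\in\pi}|w(Q)|\ge R$. An *unbalanced product* on $P\subseteq[k]$ is a tensor $\bigotimes_{Q\in\pi}S_Q$, where $\pi$ is an unbalanced partition of $P$ and $S_Q$ is any tensor on the modes in $Q$. Tensoring an unbalanced product with any tensor on other modes gives another unbalanced product.

Lemma B.1(b) has the following consequence for $1\le l\le L$:
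$$\text{if }|P|>Rk_l,\text{ every partition of }P\text{ is unbalanced or has a part larger than }Rk_{l-1}.\tag{9}$$
Indeed, if all parts have size at most $Rk_{l-1}$, then $\sum_Q|w(Q)|\ge|P|/k_l>R$.

### B.3 Derivatives of Shallow Networks

**Lemma B.2.** *Let $f$ be a KAN with $L$ hidden layers, size $m$ and $C^k$ edge functions. For every $x$, the tensor $\partial_{[k]}f(x)$ is a sum of at most $(k+1)^km$ unbalanced products.*

*Proof.* Fix $x$. For $P\subseteq[k]$, let $\mathcal J_P$ be the linear span of the tensors
$$S\otimes\bigotimes_{Q\in\pi}\partial_Qh(x),\tag{10}$$
where $h$ is a hidden unit, $\pi$ is an unbalanced family of subsets of $P$, and $S$ is any tensor on the remaining modes of $P$. If no modes remain, $S$ is a scalar.

We show by induction on $l=0,\dots,L$ that $\partial_Ph_{l+1,j}\in\mathcal J_P$ whenever $|P|>Rk_l$. For $l=0$ the tensor vanishes by (8).

For $l\ge1$, consider a term $\bigotimes_{Q\in\pi}\partial_Qh_{l,i}$ of (5). If $\pi$ is unbalanced, the term has the form (10). Otherwise, by (9), some part $Q$ has $|Q|>Rk_{l-1}$. Then $\partial_Qh_{l,i}\in\mathcal J_Q$ by induction, and the other factors can be absorbed into $S$. This completes the induction.

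Since $k>Rk_L$, we obtain $\partial_{[k]}f\in\mathcal J_{[k]}$. Terms (10) with the same pair $(h,\pi)$ can be merged by adding their tensors $S$. There are $m$ choices of $h$ and at most $(k+1)^k$ choices of $\pi$, and each merged term is an unbalanced product. ∎

### B.4 Correlation with Unbalanced Products

**Lemma B.3.** *If $\mathbf S$ is a sum of $M$ unbalanced products on $[k]$, then*
$$|\langle\mathbf T,\mathbf S\rangle|\le\sqrt{M\,n^{-R/4}}\;\|\mathbf S\|_F .$$

*Proof.* **Step 1: a matching.** Place $k|w_\beta|$ tokens at leaf $\beta$, each carrying the sign of $w_\beta$. Process the internal vertices from the bottom up. At vertex $v$, pair unmatched positive tokens below $v$ with unmatched negative tokens below $v$ until one sign is exhausted.

Afterwards exactly $k|w(v)|$ tokens below $v$ are unmatched, all with the sign of $w(v)$. By Lemma B.1(a), at most $2k$ positive tokens are available when $v$ is processed, so at most $2k$ pairs are formed at $v$. Since $w([k])=0$, every token is eventually matched.

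**Step 2: registers.** Identify $[n]$ with $\mathbb Z_\nu^{2k}$. An index in block $\beta$ then consists of one $\mathbb Z_\nu$-valued *register* $(\beta,v,j)$ for each ancestor $v$ of $\beta$ and each $j\in[2k]$. By (6),
$$\mathbf T=\bigotimes_{v\in V}\bigotimes_{j=1}^{2k}G_{v,j},\qquad G_{v,j}=\nu^{-1/2}\sum_{a\in\mathbb Z_\nu}\ \bigotimes_{\beta\in v}e_a,$$
where $G_{v,j}$ lives on the registers $(\beta,v,j)$ with $\beta\in v$.

Assign distinct indices $j\in[2k]$ to the pairs formed at $v$. If the pair assigned to $(v,j)$ has its tokens at leaves $\beta$ and $\beta'$, call the registers $(\beta,v,j)$ and $(\beta',v,j)$ *kept*. Block $\beta$ then has exactly $k|w_\beta|$ kept registers.

**Step 3: Fourier slices.** Work over $\mathbb C$, and apply the unitary Fourier transform of $\mathbb Z_\nu$ to every register that is not kept. Let $\mathbf T_\omega$ and $\mathbf S_\omega$ be the slices obtained by fixing those registers to a joint value $\omega$. By unitarity,
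$$\langle\mathbf T,\mathbf S\rangle=\sum_\omega\langle\mathbf T_\omega,\mathbf S_\omega\rangle,\qquad\sum_\omega\|\mathbf T_\omega\|_F^2=1,\qquad\sum_\omega\|\mathbf S_\omega\|_F^2=\|\mathbf S\|_F^2.\tag{11}$$

View each slice as a matrix. Its rows are indexed by the kept registers of the positive leaves, and its columns by those of the negative leaves. If there are $t$ matched pairs, this is a $D\times D$ matrix with $D=\nu^t$.

If no pair is assigned to $(v,j)$, the slice of $G_{v,j}$ is a scalar. Otherwise it is a diagonal $\nu\times\nu$ matrix. Its diagonal entries have equal modulus, because all entries of the Fourier matrix do. Up to permutations of rows and columns, $\mathbf T_\omega$ is the Kronecker product of these slices. It is therefore a scalar multiple of a unitary matrix, and
$$\|\mathbf T_\omega\|_2=\|\mathbf T_\omega\|_F/\sqrt D.\tag{12}$$

**Step 4: rank.** The transform and the slicing act on each block separately. A product $\bigotimes_{Q\in\pi}S_Q$ thus becomes a Kronecker product of matrices of sizes $\nu^{p_Q}\times\nu^{q_Q}$, where $p_Q$ and $q_Q$ count the positive and negative tokens in $Q$. We have $\sum_Q(p_Q+q_Q)=2t$ and $|p_Q-q_Q|=k|w(Q)|$. For unbalanced $\pi$, the rank is at most
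$$\prod_{Q\in\pi}\nu^{\min\{p_Q,q_Q\}}=\nu^{\,t-\frac k2\sum_Q|w(Q)|}\le D\,\nu^{-kR/2}=D\,n^{-R/4}.$$
Hence $\operatorname{rank}\mathbf S_\omega\le MDn^{-R/4}$.

The nuclear norm of a matrix is at most its Frobenius norm times the square root of its rank. With (12), this gives
$$|\langle\mathbf T_\omega,\mathbf S_\omega\rangle|\le\|\mathbf T_\omega\|_2\sqrt{\operatorname{rank}\mathbf S_\omega}\,\|\mathbf S_\omega\|_F\le\sqrt{Mn^{-R/4}}\,\|\mathbf T_\omega\|_F\|\mathbf S_\omega\|_F .$$
Sum over $\omega$, and apply Cauchy–Schwarz and (11). ∎

### B.5 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Lemmas B.2 and B.3 give, for every $x$,
$$\langle\mathbf T,\partial_{[k]}f(x)\rangle^2\le(k+1)^k\,m\,n^{-R/4}\,\|\nabla^kf(x)\|_F^2 .$$
Take expectations, and use (7) and Jensen's inequality. ∎

*Proof of Theorem 4.4.* Let $R$ be large and take equality in (3). Then $k_{l+1}=4Rk_l^2$, so $k=(4R)^{2^{L+1}-1}$. Put $\nu=k+1$ and $d=kn^{L+1}$, and let the $u_\iota$ be the coordinate vectors.

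With these choices, $(k+1)^k=\sqrt n$, $d\le n^{L+2}$, $k\le\log d$ and $\log d=\Theta(k\log k)$. The polynomial $T$ is multilinear and homogeneous, so it has only a degree-$k$ Hermite component. Lemma A.1(b) gives
$$\|T\|_{H^k}^2=\sum_{j\le k}\frac{k!}{(k-j)!}\le e\,k!\le d .$$

(a) We use the polarization identity [10, 17]
$$\prod_{b=1}^ry_b=\frac1{2^rr!}\sum_{s\in\{\pm1\}^r}\Big(\prod_{b=1}^rs_b\Big)\Big(\sum_{b=1}^rs_by_b\Big)^r .$$
For each product at level $l$ of (4), hidden layer $l$ contains the $2^{r_l}$ signed sums of its factors. The edges leaving that layer are multiples of $y\mapsto y^{r_l}$, and the edges leaving the inputs are linear. Each level has at most $d$ products, so the size is at most $(L+1)2^kd=d^{1+o(1)}$.

(b) For $R\ge4$,
$$(k+1)^kn^{-R/4}=n^{1/2-R/4}\le n^{-R/8}\le d^{-R/(8(L+2))}.$$
We have $4R=k^{1/(2^{L+1}-1)}$ and $k=(\log d)^{1-o(1)}$. Since $1/(2^{L+1}-1)>\kappa$, it follows that $R/(8(L+2))\ge(\log d)^\kappa$ for all large $R$. Now apply Theorem 4.3.

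(c) The hypothesis gives $\mathbb E[fT]\ge\frac12$ and $\|f\|_{H^k}\le2\sqrt d$. Substitute these into (b). ∎

## C Proofs for the Norm Bounds

### C.1 Width-Free Derivative Bounds

**Lemma C.1.** *Let a KAN be $(K,B,B)$-normalized, and put $\Gamma=KB$. For every $x$, $0\le l\le L+1$, $1\le|P|\le K$ and $y\in\mathbb R^{m_l}$,*
$$\Big\|\sum_iy_i\nabla^Ph_{l,i}\Big\|_F\le\Gamma^{l|P|}\|y\|_2 .\tag{13}$$
*Moreover, for every partition $\pi$ of $P$,*
$$\sum_i\prod_{Q\in\pi}\|\nabla^Qh_{l,i}\|_F^2\le d\,\Gamma^{2l|P|}.\tag{14}$$

*Proof.* Define the linear maps
$$J_{l,P}:e_i\mapsto\nabla^Ph_{l,i},\qquad U_{l,\pi}:e_i\mapsto\bigotimes_{Q\in\pi}\nabla^Qh_{l,i}.$$
We prove by induction on $l$ that $\|J_{l,P}\|_2\le\Gamma^{l|P|}$ and $\|J_{l,P}\|_F\le\sqrt d\,\Gamma^{l|P|}$. For $l=0$, the map $J_{0,P}$ is the identity on $\mathbb R^d$ if $|P|=1$, and zero otherwise.

Assume both bounds at layer $l$. The map $U_{l,\pi}$ is the isometry $e_i\mapsto e_i^{\otimes|\pi|}$ followed by $\bigotimes_QJ_{l,Q}$. Hence $\|U_{l,\pi}\|_2\le\Gamma^{l|P|}$. For any fixed $Q_1\in\pi$,
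$$\|U_{l,\pi}\|_F^2=\sum_i\prod_{Q\in\pi}\|\nabla^Qh_{l,i}\|_F^2\le\|J_{l,Q_1}\|_F^2\prod_{Q\ne Q_1}\|J_{l,Q}\|_2^2\le d\,\Gamma^{2l|P|},$$
which is (14).

For $l\le L$, formula (5) reads $J_{l+1,P}=\sum_\pi U_{l,\pi}\,\Phi_{l,|\pi|}(h_l)^\top$. There are at most $K^{|P|}$ partitions, and $K^{|P|}B\le\Gamma^{|P|}$. Both bounds follow at layer $l+1$. ∎

*Proof of Theorem 4.6.* Multiply the output edges by $B/A$. Since $B\ge1$, it suffices to prove
$$|\mathbb E[fT]|\le d^{L/2}\,\Gamma^{k(L+1)}\,n^{-R/8},\qquad\Gamma=kB,$$
for $(k,B,B)$-normalized networks. Their derivatives of orders $1,\dots,k$ are bounded, so (7) applies.

For a tensor $S$ on the modes $P$, let $\|S\|_\star$ be the infimum of $\sum_t\|S_t\|_F$ over all decompositions of $S$ into finitely many unbalanced products $S_t$. Set $\|0\|_\star=0$, and $\|S\|_\star=\infty$ if $S\neq0$ has no such decomposition. This quantity is subadditive and homogeneous, and $\|S\otimes S'\|_\star\le\|S\|_\star\|S'\|_F$. Lemma B.3 with $M=1$ gives
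$$|\langle\mathbf T,S\rangle|\le n^{-R/8}\|S\|_\star\qquad\text{for }P=[k].\tag{15}$$

We claim that for $0\le l\le L$, $|P|>Rk_l$ and all $y$,
$$\Big\|\sum_jy_j\,\partial_Ph_{l+1,j}\Big\|_\star\le d^{l/2}\,\Gamma^{(l+1)|P|}\,\|y\|_2.\tag{16}$$
For $l=0$ this follows from (8). For $l\ge1$, formula (5) writes the tensor as $\sum_\pi S_\pi$, where
$$S_\pi=\sum_iy_i^\pi\bigotimes_{Q\in\pi}\partial_Qh_{l,i},\qquad y^\pi=\Phi_{l,|\pi|}(h_l)^\top y,\qquad\|y^\pi\|_2\le B\|y\|_2 .$$
Since $k^{|P|}B\le\Gamma^{|P|}$, it is enough to show that $\|S_\pi\|_\star\le d^{l/2}\Gamma^{l|P|}\|y^\pi\|_2$. By (9), one of three cases occurs.

1. *The partition $\pi$ is unbalanced.* Every summand is an unbalanced product. Cauchy–Schwarz and (14) give $\|S_\pi\|_\star\le\sqrt d\,\Gamma^{l|P|}\|y^\pi\|_2$.
2. *We have $\pi=\{P\}$.* The bound follows from (16) for $l-1$.
3. *We have $|\pi|\ge2$, and some part $Q_1$ has $|Q_1|>Rk_{l-1}$.* By (16) for $l-1$, every $i$ satisfies $\|\partial_{Q_1}h_{l,i}\|_\star\le d^{(l-1)/2}\Gamma^{l|Q_1|}$. Cauchy–Schwarz and (14), applied to $P\setminus Q_1$, give
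$$\sum_i|y_i^\pi|\prod_{Q\ne Q_1}\|\partial_Qh_{l,i}\|_F\le\sqrt d\,\Gamma^{l(|P|-|Q_1|)}\|y^\pi\|_2 .$$
Multiplying the two estimates gives the bound.

This proves (16). Take $l=L$ and $P=[k]$, and combine with (15) and (7). ∎

### C.2 From Two Derivatives to Many

Smoothing every edge slightly could cause a large total error in a wide network. The next lemma avoids this by re-centering each unit and controlling the errors in values and Jacobians together.

**Lemma C.2.** *Let $f$ be a $(2,B,B)$-normalized KAN with $L$ hidden layers. Let $d\ge8$, $k\ge2$ and $0<\delta\le1$. There is a $(k,\widetilde B,\widetilde B)$-normalized KAN $\widetilde f$ of the same shape with*
$$\widetilde B=C_kB\delta^{-k},\qquad\|f-\widetilde f\|_{L^2}\le\delta\,\big(7B^{L+1}\sqrt{\log d}\big)^{L+1},$$
*where $C_k\geq 1$ depends only on $k$.*

*Proof.* Fix a smooth probability density $\psi$ supported in $[-1,1]$. Replace each edge function $\phi$ by $\int\phi(\cdot-\delta t)\psi(t)\,dt$. Then, layer by layer, add a constant to one incoming edge of each unit so that $\mathbb E\widetilde h_{l,j}=\mathbb Eh_{l,j}$. For $p\ge1$,
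$$\widetilde\Phi_{l,p}(u)=\delta^{1-p}\int\Phi_{l,1}(u-\delta t\mathbf 1)\,\psi^{(p-1)}(t)\,dt .$$
This gives the claimed normalization, and also $\|\widetilde\Phi_{l,1}\|_2\le B$.

Next,
$$\Phi_{l,1}(u)-\Phi_{l,1}(u')=\int_0^1\Phi_{l,2}\big(u'+t(u-u')\big)\,dt\ \operatorname{diag}(u-u').$$
It follows that $\|\Phi_{l,1}(u)-\widetilde\Phi_{l,1}(u')\|_2\le B(\|u-u'\|_\infty+\delta)$.

Let $g_l=h_l-\widetilde h_l$, and write $Dg_l$ for its Jacobian. The chain rule and $\|Dh_l\|_2\le B^l$ give, pointwise in $x$,
$$\|Dg_{l+1}\|_2\le B^{l+1}\big(\|g_l\|_\infty+\delta\big)+B\|Dg_l\|_2.\tag{17}$$

Put $q=\log d\ge2$ and $\eta_l=(\mathbb E\|Dg_l\|_2^q)^{1/q}$. The Jacobian has $d$ columns, so
$$\sum_j\|\nabla g_{l,j}\|_2^q\le\|Dg_l\|_2^{q-2}\,\|Dg_l\|_F^2\le d\,\|Dg_l\|_2^q .$$
Each $g_{l,j}$ has mean zero. Applying Lemma A.1(c) to each coordinate and summing gives
$$\big(\mathbb E\|g_l\|_\infty^q\big)^{1/q}\le2\sqrt q\,d^{1/q}\eta_l\le6\sqrt q\,\eta_l .$$

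Substituting into (17) yields $\eta_{l+1}+\delta\le7\sqrt q\,B^{L+1}(\eta_l+\delta)$. Since $\eta_0=0$, we get $\eta_{L+1}\le\delta(7\sqrt q\,B^{L+1})^{L+1}$. Finally, $\|f-\widetilde f\|_{L^2}\le\eta_{L+1}$ by the variance bound in Lemma A.1(b). ∎

## D Proofs for Tree Networks

**Lemma D.1.** *Let $\sigma$ be Lipschitz and not affine, and fix $L,R\ge1$. There are integers $r_1,\dots,r_{L+1}$ satisfying (3) and a constant $\theta\ne0$ with the following property. For all large $N$ there is a sum–product polynomial $T$ on $\mathbb R^{N^{L+2}}$ with these parameters such that, as $N\to\infty$,*
$$n/N\to1/k\qquad\text{and}\qquad\mathbb E[FT]\to\theta .$$

*Proof.* **Choice of parameters.** Let $G$ be a standard Gaussian. Define $s_0=1$ and $s_{l+1}=(\operatorname{Var}\sigma(s_lG))^{1/2}$. These numbers are positive, because $\sigma$ is continuous and nonconstant.

A non-affine Lipschitz function is not a polynomial, so $\sigma(s_l\,\cdot)$ has infinitely many nonzero Hermite coefficients. We can therefore successively choose $r_{l+1}\ge4Rk_l$ with
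$$\mathbb E\big[\sigma(s_lG)\,\mathrm{He}_{r_{l+1}}(G)\big]\ne0,\tag{18}$$
where $\mathrm{He}_r$ is the monic Hermite polynomial of degree $r$. Put $\nu=\lfloor(N/k)^{1/(2k)}\rfloor$ and $n=\nu^{2k}$. Then $kn\le N$ and $n/N\to1/k$. Fix disjoint sets $I_1,\dots,I_k\subseteq[N]$ of size $n$.

**The witness.** By (2), $F_l=N^{-1/2}\sum_{a=1}^NX_{l,a}$, where the $X_{l,a}$ are copies of a centered variable $X_l$ on disjoint inputs. Here $X_0$ is a single coordinate, and $X_{l+1}=\sigma(F_l)-\mathbb E\sigma(F_l)$.

We define $Y_l$ as a function of the same inputs as $X_l$, and write $Y_{l,a}$ for its copy on the inputs of $X_{l,a}$. Set
$$Y_0=X_0,\qquad Z_{l,b}=\frac1{\sqrt n}\sum_{a\in I_b}Y_{l,a},\qquad Y_{l+1}=\prod_{b=1}^{r_{l+1}}Z_{l,b}.$$
The copies of the $Z_{0,b}$ are unit linear forms with disjoint supports. By (4), each $Z_{l,b}$ is a copy of $T_l$ in these forms. Thus $T=Z_{L+1,1}$ is a sum–product polynomial. Also, $\mathbb EY_l=0$ and $\mathbb EY_l^2=1$.

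Every fixed moment of $X_l,Y_l,F_l$ and $Z_{l,b}$ is bounded uniformly in $N$. This follows by induction on $l$ from independence, the Lipschitz property of $\sigma$, and the Marcinkiewicz–Zygmund inequality [5]. That inequality gives $\mathbb E|M^{-1/2}\sum_{a\le M}\xi_a|^q\le C_q\,\mathbb E|\xi_1|^q$ for centered i.i.d. $\xi_a$ and $q\ge2$.

**The correlation.** We show by induction that $\mathbb EX_l^2\to s_l^2$ and $\mathbb E[X_lY_l]\to\rho_l$ for some $\rho_l\ne0$. For $l=0$ this holds with $\rho_0=1$.

Assume the claim for some $l\le L$, and let $r=r_{l+1}$. The vector $(F_l,Z_{l,1},\dots,Z_{l,r})$ is a sum of $N$ independent centered vectors with third moments $O(N^{-3/2})$. Its entries $Z_{l,b}$ are independent with unit variance, and
$$\mathbb E[F_lZ_{l,b}]=\sqrt{n/N}\;\mathbb E[X_lY_l]\to\rho_l/\sqrt k .$$
By Lyapunov's central limit theorem [3], the vector converges in law to a centered Gaussian vector $(s_lG,G_1,\dots,G_r)$. Here the $G_b$ are independent standard Gaussians, and $\mathbb E[GG_b]=\lambda:=\rho_l/(s_l\sqrt k)\ne0$.

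For all real $t$,
$$\mathbb E\Big[e^{tG-t^2/2}\prod_{b=1}^rG_b\Big]=(t\lambda)^r=\lambda^r\,\mathbb E\big[e^{tG-t^2/2}\,\mathrm{He}_r(G)\big].$$
Hence $\mathbb E[\prod_bG_b\mid G]=\lambda^r\,\mathrm{He}_r(G)$. The moment bounds give uniform integrability. Therefore $\mathbb EX_{l+1}^2\to s_{l+1}^2$ and
$$\mathbb E[X_{l+1}Y_{l+1}]=\mathbb E\Big[\sigma(F_l)\prod_{b=1}^rZ_{l,b}\Big]\to\lambda^r\,\mathbb E\big[\sigma(s_lG)\,\mathrm{He}_r(G)\big]=:\rho_{l+1}.$$
This limit is nonzero by (18), which completes the induction.

Finally, $\mathbb E[FT]=\sqrt{n/N}\;\mathbb E[X_{L+1}Y_{L+1}]\to\rho_{L+1}/\sqrt k=:\theta$. ∎

*Proof of Theorem 4.7.* Apply Lemma D.1 with $R=16(L+2)(C+L+1)$, and put $\varepsilon=|\theta|/2$. The numbers $k$ and $\varepsilon$ do not depend on $N$. Since $n=\Theta(d^{1/(L+2)})$,
$$n^{-R/8}=O\big(d^{-2(C+L+1)}\big).$$
As $\|T\|_{L^2}=1$, we have
$$\|f-F\|_{L^2}\ge|\mathbb E[FT]|-|\mathbb E[fT]| .$$
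It remains to show that $\mathbb E[fT]\to0$ uniformly over each of the three classes.

(a) Theorem 4.3 gives $|\mathbb E[fT]|=O(d^{3C/2}\,n^{-R/8})=o(1)$.

(b) Theorem 4.6 gives $|\mathbb E[fT]|=O(d^{C+L/2+L+1}\,n^{-R/8})=o(1)$.

(c) Apply Lemma C.2 with $B=d^c$ and $\delta=d^{-1/(2k^2)}$. Then $\widetilde B=C_kd^{c+1/(2k)}\le d^{1/k}$ for large $d$, so $\widetilde f$ belongs to class (b). Moreover, $c(L+1)^2=1/(4k^2)$, so
$$\|f-\widetilde f\|_{L^2}\le d^{-1/(4k^2)}\big(7\sqrt{\log d}\big)^{L+1}=o(1).$$
Hence $|\mathbb E[fT]|\le|\mathbb E[\widetilde fT]|+\|f-\widetilde f\|_{L^2}=o(1)$. ∎

*Proof of Corollary 4.8.* We may assume $\|f-F\|_{L^2}\le1$. The tree network has $\|F\|_{L^2}=O(1)$ and is $(2k,B_\sigma,B_\sigma)$-normalized for a constant $B_\sigma$. Applying (13) to both networks gives
$$\|F\|_{H^{2k}}=O(1),\qquad\|f-F\|_{H^{2k}}=O\big(d^{2kC(L+1)}\big).$$

By Lemma A.1(b), $\|g\|_{H^j}^2$ is comparable to $\sum_t(1+t)^j\|g_t\|_{L^2}^2$, with constants depending only on $j$. Cauchy–Schwarz therefore yields
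$$\|g\|_{H^k}^2=O\big(\|g\|_{L^2}\,\|g\|_{H^{2k}}\big).$$

Let $C'=2kC(L+1)+1$, and suppose that $\|f-F\|_{L^2}<d^{-C'}$. Taking $g=f-F$ gives $\|f-F\|_{H^k}=o(1)$, so $\|f\|_{H^k}=O(1)$. For large $N$, the network $f$ then satisfies condition (a) of Theorem 4.7. That theorem gives $\|f-F\|_{L^2}\ge\varepsilon$, a contradiction. ∎
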